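# The Statistical Price of Masking: Sharp Distribution-Free Rates for Causal and Masked Pretraining of In-Context Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal and masked pretraining both produce in-context learning, and the known excess-risk bounds for the two have the same order. We determine their worst-case rates and find that they differ. A class of $M$ predictors is pretrained on $T$ tasks with $N$ examples each, and the masked objective uses $K\le N$ random masks per task. Labels are bounded and the task distribution is arbitrary. After averaging over context lengths and setting aside a small fraction of test prompts, the excess risk has order

$$
\frac{\log M}{TN}\quad\text{(causal)},\qquad 
\min\Big\{\frac{\log M}{KT},\ \sqrt{\frac{\log M}{KTN}}\Big\}\quad\text{(masked)}.
$$

The second rate is exact for bounded $K$ and holds within a factor $\sqrt{\log N}$ in general. Masked prediction therefore generalizes at a rate governed by the total number of tokens, without any mixing or stability condition. It can, however, be quadratically slower than causal prediction, and order $N$ masks per task are necessary and sufficient to close the gap. On an explicit family of task distributions, the masked lower bound holds for the ordinary excess risk under every data-independent mask schedule, every loss weighting and every optimizer.

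## 1 Introduction

A pretrained language model can solve a new task from a few examples placed in its prompt (Brown et al., 2020). This ability, in-context learning (ICL), is often explained as approximate Bayesian prediction under the distribution of pretraining tasks (Xie et al., 2022).

For causal models, the statistical cost of acquiring it is fairly well understood. The $N$ next-token losses of a sequence are adapted to one filtration, so a sequence can be worth $N$ observations. Versions of this fact appear in Li et al. (2023), Lotfi et al. (2024), Foster et al. (2024), F. Chen et al. (2025) and Wakayama and Suzuki (2025).

Masked models also learn in context (Samuel, 2024), but this argument does not apply to them. All masked labels are predicted from the same visible examples, and given those examples they may be so correlated that they carry one bit between them. Existing guarantees for masked prediction do not improve with sequence length (Li et al., 2024), or they impose latent structure or mixing on the data (Wu and Cai, 2026; Sheriff, 2026).

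Liu et al. (2026) placed the two objectives in one ICL framework and asked how the choice between them affects excess risk. Under Wasserstein regularity they obtained the same $k$-shot bound $T^{-1/s}+N^{-1/d}+k^{-1/d}$ for both, where $s$ and $d$ are the dimensions of the task family and of an example. This bound does not vanish as the pretraining set grows, and no lower bound accompanies it. It therefore leaves open whether the objectives are equally efficient. Experiments suggest that they are not: masked diffusion models need much more computation than causal models (Nie et al., 2025), and they profit from many more passes over the same data (Prabhudesai et al., 2025).

We ask how many observations a masked sequence is worth. Our approach compares the simultaneous prediction of masked labels with their prediction one at a time. The sequential version has a martingale structure, and the comparison costs only the local decrease of the Bayes learning curve. We obtain the following results.

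- **A token-level bound for masked pretraining.** For every mask schedule we bound the excess risk through the learning curve (Theorem 2). With one uniformly scheduled mask per sequence this gives $\sqrt{\log M/(TN)}$ for every data distribution. To our knowledge, no earlier bound for masked prediction improves with $N$ at this level of generality.

- **The value of repeated masking.** With $K$ independent masks the bound improves to the rate in the abstract (Theorem 3). At $K\asymp N$, masked pretraining is minimax optimal.

- **A separation that does not depend on the algorithm.** On one family of task distributions, causal least squares attains $\log M/(TN)$, while every procedure based on the masked losses suffers the masked rate (Theorem 4).

- **Sharp rates.** We match the upper bounds for both objectives (Theorem 5). At a single context length, which covers the leave-one-out objective of Liu et al., the worst-case rate is $\log M/T$ (Corollary 6).

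**Notation.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $|\cdot|$, and $\mathrm{avg}$ denotes a uniform average. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal. Throughout, $N\ge2$, $M\ge4$, and

$$
\delta=\frac{\log M}{T},\qquad \psi_K=\min\Big\{\frac{\delta}{K},\ \sqrt{\frac{\delta}{KN}}\Big\}.
$$

## 2 Statistical Model for In-Context Prediction

Let $\mathcal X$ be a standard Borel space. Let $\mathcal Y$ be a compact convex subset of a Euclidean space of any dimension, with diameter at most one. A task is a distribution $\rho$ on $\mathcal X\times\mathcal Y$, drawn from a meta-distribution $\mathbb P$. Given $\rho$, the examples $z_j=(x_j,y_j)$ are i.i.d. from $\rho$.

A $k$-shot prompt is $(z_{1:k},x_{k+1})$. A predictor is a measurable map from prompts to $\mathcal Y$ that ignores the order of the context. This includes the empirical-measure predictors of Liu et al. (2026), with any convention for the empty context. The $k$-shot risk and the Bayes predictor are

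$$
R_k(f)=\mathbb E|y_{k+1}-f(z_{1:k},x_{k+1})|^2,\qquad f^*(z_{1:k},x_{k+1})=\mathbb E[y_{k+1}\mid z_{1:k},x_{k+1}].
$$

The *learning curve* is $R_k^*=R_k(f^*)$ for $0\le k<N$, and we set $R_k^*=0$ for $k\ge N$. It is nonincreasing and lies in $[0,1]$.

A *schedule* is a distribution $\mu$ on $\{0,\dots,N-1\}$. It is uniform unless stated otherwise. Draw $k\sim\mu$ and a $k$-shot prompt from a new task, and let $e_f=|f-f^*|^2$ at this prompt. With $Q_f$ the quantile function of $e_f$, define

$$
\mathcal E(f)=\mathbb Ee_f=\sum_k\mu(k)\{R_k(f)-R_k^*\},\qquad 
\mathcal E^\alpha(f)=\int_0^{1-\alpha}Q_f(s)\,ds .
$$

The first quantity is the ordinary excess risk. The second, the *trimmed excess risk*, leaves out the worst fraction $\alpha$ of the test prompts.

**Relation to the ordinary excess risk.** Some trimming is needed if empirical risk minimization over an arbitrary class is to gain anything from $N$. Suppose a predictor differs from $f^*$ by a constant on one task of probability $1/T$ and agrees with it elsewhere. With constant probability that task is never seen, and no objective distinguishes the two predictors. This missing-mass effect is discussed by F. Chen et al. (2025).

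Our results allow $\alpha$ as small as $2\log(MTN)/T$. If the class satisfies the small-ball condition $\Pr\{e_f\ge c\,\mathcal E(f)\}\ge2\alpha$ (Mendelson, 2015), then $\mathcal E\le\mathcal E^\alpha/(c\alpha)$, and the upper bounds pass to the ordinary excess risk.

## 3 Masked and Causal Pretraining Objectives

The data are $T$ independent sequences $(z_{t,1},\dots,z_{t,N})$, each from its own task. For a visible set $S\subsetneq[N]$ and $j\notin S$, put

$$
\ell_{t,f}(S,j)=|y_{t,j}-f(z_{t,S},x_{t,j})|^2 .
$$

**Masked objective.** A mask with schedule $\mu$ is generated by drawing $k\sim\mu$ and then a uniform visible set of size $k$. Task $t$ receives $K$ such masks $S_{t,1},\dots,S_{t,K}$. These $K$-tuples are i.i.d. across tasks and independent of the data. The objective is

$$
\widehat L(f)=\frac1{TK}\sum_{t=1}^T\sum_{i=1}^K\ \operatorname*{avg}_{j\notin S_{t,i}}\ \ell_{t,f}(S_{t,i},j).
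$$

Each mask costs one forward pass. Three schedules are of particular interest.

- The uniform schedule gives the order-agnostic objective (Uria et al., 2014) used by masked diffusion models.
- A binomial schedule gives independent masking at a fixed rate, as in BERT.
- Taking $k=N-1$ with all $N$ masks in random order gives the leave-one-out objective of Liu et al.

**Causal objective.** One forward pass scores every prefix:

$$
\widehat L(f)=\frac1{TN}\sum_{t=1}^T\sum_{j=1}^N\ell_{t,f}([j-1],j).
$$

Its expectation equals that of the uniformly masked objective. Any difference between the two is therefore statistical.

For either objective, $\hat f$ minimizes $\widehat L$ over a class $\mathcal F$ with $|\mathcal F|\le M$. The *in-sample excess risk* $\widehat D(f)$ is obtained from $\widehat L(f)$ by replacing each loss with $|f-f^*|^2$ at the same prompt.

## 4 Distribution-Free Excess-Risk Bounds

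Both objectives are controlled by how much a predictor can appear to beat the Bayes predictor on the training data. Define

$$
\Gamma=\mathbb E\max_{f\in\mathcal F}\Big\{\widehat L(f^*)-\widehat L\Big(\frac{f+f^*}2\Big)\Big\},\qquad A=\min_{f\in\mathcal F}\mathcal E(f).
$$

**Proposition 1 (Reduction).** *For either objective, $\mathbb E\widehat D(\hat f)\le2A+4\Gamma$. If $2\log(MTN)/T\le\alpha<1$, then*

$$
\mathbb E\,\mathcal E^\alpha(\hat f)\le4A+8\Gamma+\frac1{TN}.
$$

*For the causal objective, $\Gamma\le\delta/N$.*

Proposition 1 combines standard exponential and small-ball arguments (Zhang, 2006; Mendelson, 2015), and we claim no novelty for it. Its proof is in Appendix A.1. The new step is to bound $\Gamma$ under masking.

**Theorem 2 (Learning-curve bound).** *For every $\mathbb P$, every schedule $\mu$, every $K$, and any dependence among the masks of a task,*

$$
\Gamma\le\min_{r\in\mathbb N}\Big\{\frac\delta r+\sum_k\mu(k)\,(R_k^*-R_{k+r-1}^*)\Big\}
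\le\min\Big\{\delta,\ 2\sqrt{\delta\max_k\mu(k)}\Big\}.
$$

A mask is thus worth $r$ observations as long as $r$ further examples would not help the Bayes predictor much. The learning curve can fall by at most one in total, so a spread-out schedule rarely lands where the curve is steep. The uniform schedule gives $\sqrt{\delta/N}$. Independent masking at a fixed rate gives $\sqrt\delta\,N^{-1/4}$, with a constant depending on the rate.

The telescoping of the curve is the idea behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). S. Chen et al. (2025) and Lavenant and Zanella (2025) use the same kind of curve to measure the sampling error of masked diffusion models. Here it controls their estimation error. The proof is in Appendix A.2.

**Theorem 3 (Repeated masking).** *Suppose that the $K$ masks of each task are independent, the schedule is uniform, and $\delta\le1$. Then, for every $\mathbb P$,*

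$$
\Gamma\lesssim\frac\delta N+\min\Big\{\frac\delta K,\ \sqrt{\frac{\delta\log(eN)}{KN}}\Big\}.
$$

The $K$ masks reuse the same labels, and their visible sets are not nested. A label scored under one mask is typically visible under another. Even so, up to the logarithm, a new mask on an old task improves the bound as much as a new task would, until $K$ reaches $N$. The proof is in Appendix A.3.

**Remark (Infinite classes).** If $\mathcal F$ has a sup-norm $\eta$-net of size $M$, the same bounds hold with an additional $O(\eta)$. Indeed, rounding $\hat f$ to the net changes each loss and each value of $e_f$ by at most $2\eta$. Lipschitz constants of a parametrized network then enter only through $\log M$.

**Remark (Text and cross-entropy).** The proofs of Theorems 2 and 3 do not use exchangeability. They apply to an arbitrary random sequence with $x_j=j$, when the test prompt is a random masked position of a new sequence.

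Theorem 2 also has a version for cross-entropy on a vocabulary $V$, with positive predicted probabilities. The in-sample average of the squared Hellinger distance $1-\sum_v(\hat f_vf^*_v)^{1/2}$ has expectation at most

$$
\tfrac12A+2\sqrt{\delta\,\log|V|\,\max_k\mu(k)},
$$

where $A$ is now the smallest excess cross-entropy in $\mathcal F$. See Appendix A.2.

## 5 Separation of the Two Objectives

One might hope to remove the square root by changing the schedule, reweighting the losses or regularizing. The next result rules this out.

**Definition (Masked-loss learner).** Fix a parametrized model $(f_w)$. A masked-loss learner chooses $K$ arbitrary visible sets per task, independently of the data. It observes all inputs $x_{t,j}$ and all the functions

$$
w\mapsto\ell_{t,f_w}(S_{t,i},j),\qquad j\notin S_{t,i}.
$$

It may output any predictor, inside or outside the model.

The definition covers weighted or penalized risk minimization, gradient methods and exponential weighting. It also covers the masking scheme in the experiments of Liu et al., which uses $K=8$ single-mask copies of a random prefix.

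**Theorem 4 (Algorithm-independent separation).** *Let $K\le N\le T$ and $\delta\le1/32$. There are an index set $I$ with $2^{|I|}\le M$, a number $\varepsilon\in(0,1/2]$, and meta-distributions $\mathbb P_w$, $w\in[-1,1]^I$, whose Bayes predictors $f_w$ are affine in $w$, with the following properties. Put $\mathcal W=\{-\varepsilon,\varepsilon\}^I$ and $\mathcal F=\{f_w:w\in\mathcal W\}$.*

*(i) The causal minimizer over $\mathcal F$ satisfies $\max_{w\in\mathcal W}\mathbb E_w\,\mathcal E(\hat f)\lesssim\delta/N$.*

*(ii) Every masked-loss learner $\tilde f$ satisfies $\max_{w\in\mathcal W}\mathbb E_w\,\mathcal E(\tilde f)\gtrsim\psi_K$. If its masks follow the uniform schedule, the same lower bound holds for $\widehat D(\tilde f)$.*

No trimming is involved here, and every member of $\mathcal F$ is an exact Bayesian in-context learner. By Theorems 2 and 3, empirical risk minimization is minimax optimal among masked-loss learners for the in-sample risk, up to the logarithmic factor.

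Each task in the construction has about $1+\sqrt{\delta N/K}$ components. Each component is learned abruptly at a random context length, and the prior matters only just before that moment. A causal pass visits every such moment, while a mask misses most of them. When a mask does hit one, all the affected labels repeat the same bit.

The components use the secret-sharing scheme of Shamir (1979). S. Chen et al. (2025) used related codes to hide a jump of the information curve from a sampler. The proof is in Appendix A.4.

We can now state the sharp rates. Let $\mathfrak R_{\rm causal}$ be the supremum of $\mathbb E\,\mathcal E^\alpha(\hat f)$ for the causal objective, over all $(\mathcal X,\mathcal Y,\mathbb P,\mathcal F)$ with $f^*\in\mathcal F$ and $|\mathcal F|\le M$. Let $\mathfrak R_K$ be the same supremum for $K$ independent uniformly scheduled masks.

**Theorem 5 (Sharp rates).** *Let $K\le N\le T$ and $2\log(MTN)/T\le\alpha\le1/16$. Then*

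$$
\mathfrak R_{\rm causal}\asymp\frac\delta N,\qquad 
\psi_K\lesssim\mathfrak R_K\lesssim\psi_K\sqrt{K\wedge\log(eN)} .
$$

*Moreover, $\mathfrak R_K\asymp\delta/K$ when $K\ge\delta N$. No learner, even one with access to all the data, has worst-case trimmed excess risk of smaller order than $\delta/N$.*

The ratio of the two rates is

$$
\frac{\psi_K}{\delta/N}=\min\Big\{\frac NK,\ \sqrt{\frac{N}{K\delta}}\Big\}\ge\sqrt{\frac NK}.
$$

Hence the objectives have the same worst-case rate exactly when $K\asymp N$. If $T$ is proportional to $\log M$ and each task is masked once, the causal rate is $N^{-1}$ and the masked rate is $N^{-1/2}$. The proof is in Appendix A.5.

## 6 Few-Shot Prediction at a Fixed Context Length

We now let $\mu$ be the point mass at $k$, both for masking and for evaluation.

**Corollary 6 (Fixed context length).** *Let $f^*\in\mathcal F$ and $2\log(MTN)/T\le\alpha\le1/16$.*

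*(i) For every $0\le k<N$ and every $K$, the masked minimizer satisfies $\mathbb E\,\mathcal E^\alpha(\hat f)\lesssim\delta$. No learner has a smaller worst-case order.*

*(ii) Suppose $k\ge1$ and $|f^*(z_{1:j+1},x)-f^*(z_{1:j},x)|\le L/(j+1)$ for all $j\ge k$. Then*

$$
\mathbb E\,\mathcal E^\alpha(\hat f)\lesssim\frac{L\sqrt\delta}{k}+\frac{\delta}{N-k}.
$$

By part (i), all $N$ leave-one-out losses of a task may together be worth one observation. A distribution-free gain from $N$ requires a range of context lengths.

The condition in part (ii) holds when $f^*$ is Wasserstein–Lipschitz in the empirical measure on a bounded example space, which is the regularity Liu et al. impose on their predictors. Neither bound depends on a dimension, and both vanish as $T\to\infty$ with $k$ fixed. The proof is in Appendix A.6.

## 7 Conclusion

Causal and uniformly masked pretraining estimate the same population risk with different efficiency. A causal pass attains the minimax rate. A single masked pass always benefits from long sequences, but in the worst case only at the square root of that rate. Repeated masking closes the gap after order $N$ passes, and no data-independent choice of masks closes it sooner.

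**Limitations.** The rates are worst-case, and particular models may favor masking. The upper bounds concern global minimizers. For unbounded $K<\delta N$, a factor of at most $\sqrt{\log(eN)}$ remains. We have not shown that the exponent $1/4$ for fixed-rate masking is sharp.

Theorem 4 concerns the ordinary and in-sample risks. For the trimmed risk, the lower bound $\psi_K$ is proved for empirical risk minimization only. Masks that adapt to the sequence, and learners that use the labels other than through the model's losses, lie outside the scope of Theorem 4.

## Appendix A. Technical Lemmas and Proofs

### A.1 Proof of Proposition 1

The identity

$$
\Big|y-\frac{v+v'}2\Big|^2=\tfrac12|y-v|^2+\tfrac12|y-v'|^2-\tfrac14|v-v'|^2 \tag{1}
$$

gives

$$
\tfrac14\widehat D(\hat f)=\Big\{\widehat L(f^*)-\widehat L\Big(\frac{\hat f+f^*}2\Big)\Big\}+\tfrac12\{\widehat L(\hat f)-\widehat L(f^*)\}.
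$$

The two braces have expectations at most $\Gamma$ and $A$. This proves the first claim.

For the second claim, fix $f$ and put $b=Q_f(1-\alpha)$. If $b=0$, then $\mathcal E^\alpha(f)=0$. Otherwise let $d_t\in[0,b]$ be the weighted average of $e_f\wedge b$ over the training prompts of task $t$. The $d_t$ are i.i.d. with mean $m=\mathcal E^\alpha(f)+\alpha b$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp(-\sum_td_t/b)\le\exp(-Tm/(2b))$. Hence, except with probability $e^{-\alpha T/2}$,

$$
\widehat D(f)\ge\frac1T\sum_td_t\ge\frac m2-\frac{\alpha b}2=\frac12\mathcal E^\alpha(f).
$$

A union bound over $\mathcal F$ costs $Me^{-\alpha T/2}\le1/(TN)$, and $\mathcal E^\alpha\le1$. The second claim follows.

Finally, apply Lemma 8(a) conditionally on $(z_{t,1:j-1},x_{t,j})$ for $j=N,\dots,1$. For any fixed predictor $g$,

$$
\mathbb E\exp\sum_j\{\ell_{t,f^*}([j-1],j)-\ell_{t,g}([j-1],j)\}\le1 .
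$$

Lemma 8(b) gives $\Gamma\le\delta/N$. ∎

### A.2 Proof of Theorem 2

Consider one sequence and drop the index $t$. Fix a predictor $g$ and put

$$
L_g(S)=\operatorname*{avg}_{j\notin S}\ell_g(S,j),\qquad U(S)=L_{f^*}(S)-L_g(S).
$$

For a permutation $\sigma$ of $[N]$, write $\sigma[k]=\{\sigma(1),\dots,\sigma(k)\}$. If $|S|=k$ and $k+R\le N$, define

$$
L^R(S)=\operatorname*{avg}_{\sigma:\sigma[k]=S}\ \frac1R\sum_{i=1}^R\ell_{f^*}(\sigma[k+i-1],\sigma(k+i)),\qquad X_R(S)=R\{L^R(S)-L_g(S)\}.
$$

Thus $L^R$ is the Bayes loss on $R$ masked examples revealed one at a time. If $k+R>N$, set $L^R(S)=X_R(S)=0$.

In both cases let $\pi_R(S)=L_{f^*}(S)-L^R(S)$. This term does not depend on $g$, and

$$
U(S)\le\frac{X_R(S)}R+\pi_R(S),\qquad\text{with equality if }|S|+R\le N. \tag{2}
$$

Let $\overline{\mathbb E}$ denote expectation over a uniformly scheduled $S$ with the sequence held fixed. Let $\phi(x)=\log\frac{1+e^x}2$.

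**Lemma 7 (Sequential comparison).** *For every $R\in[N]$:*

*(a) $\mathbb E\,e^{X_R(S)}\le1$ for every fixed $S$.*

*(b) $\mathbb E\exp\{(N/R)\,\overline{\mathbb E}\phi(X_R)\}\le1$.*

*(c) $\overline{\mathbb E}\pi_R\le(R-1)/N$ for every realization of the sequence.*

*Proof.* For $k\le N-R$, put

$$
\widetilde X_{k,\sigma}=\sum_{i=1}^R\big\{\ell_{f^*}(\sigma[k+i-1],\sigma(k+i))-\ell_g(\sigma[k],\sigma(k+i))\big\}.
$$

In the $i$th term, both predictions are determined by $(z_{\sigma[k+i-1]},x_{\sigma(k+i)})$, and the first is the conditional mean of the label. Iterating Lemma 8(a) gives $\mathbb E[e^{\widetilde X_{k,\sigma}}\mid z_{\sigma[k]}]\le1$. Since $X_R(S)$ is the average of $\widetilde X_{k,\sigma}$ over $\sigma[k]=S$, Jensen's inequality proves (a).

It also follows that $\mathbb E[e^{\phi(\widetilde X_{k,\sigma})}\mid z_{\sigma[k]}]\le1$. When $k$ runs through one residue class modulo $R$, the blocks are consecutive and disjoint. The sum of $\phi(\widetilde X_{k,\sigma})$ over that class therefore has exponential moment at most one.

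Average this sum over the $R$ classes and over $\sigma$. By Jensen's inequality, the average also has exponential moment at most one. Since $\phi$ is convex and $\phi(0)=0$, the average is at least $(N/R)\overline{\mathbb E}\phi(X_R)$. This proves (b).

For (c), let $l_k=\operatorname{avg}_{|S|=k}L_{f^*}(S)\in[0,1]$. Then

$$
N\,\overline{\mathbb E}\pi_R=\sum_{k=0}^{N-1}l_k-\frac1R\sum_{k=0}^{N-R}\sum_{i=0}^{R-1}l_{k+i}.
$$

The coefficients of the $l_k$ on the right are nonnegative and sum to $R-1$. ∎

We now prove the theorem. Part (a) and Jensen's inequality give $\mathbb E\exp\{K^{-1}\sum_iX_r(S_i)\}\le1$, and this is trivial for $r>N$. Since the learning curve is nonincreasing, $\mathbb E\pi_r(S)\le R_k^*-R_{k+r-1}^*$ for a uniform $S$ of size $k$. When $k+r>N$, both sides equal $R_k^*$.

Apply (2) and Lemma 8(b) to the predictors $g=(f+f^*)/2$, $f\in\mathcal F$. This gives the first inequality.

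For the second, note that $\sum_{k=0}^{N-1}(R_k^*-R_{k+r-1}^*)\le r-1$. Take $r=1$ or $r=\lceil(\delta/\max_k\mu(k))^{1/2}\rceil$. ∎

**Cross-entropy.** Replace the midpoint by $g_v=(f_vf_v^*)^{1/2}/Z$, where $Z=\sum_v(f_vf_v^*)^{1/2}$. Identity (1) holds for the logarithmic loss with $-\log Z\ge1-Z$ in place of $|v-v'|^2/4$. Lemma 8(a) becomes $\mathbb E_{y\sim f^*}[g_y/f_y^*]\le1$, and the learning curve lies in $[0,\log|V|]$. The first step of Appendix A.1 and the argument above use nothing else about the loss. They give the bound stated in Section 4.

### A.3 Proof of Theorem 3

We keep the notation of Appendix A.2. Maxima over $g$ range over the midpoints $(f+f^*)/2$. For $r\in[N]$ and $\tau\ge1$, inequality (2) gives

$$
\frac1K\sum_iU(S_i)\le\frac1K\sum_i\pi_r(S_i)+\frac1{Kr}\sum_i\{X_r(S_i)\wedge\tau\}+\frac BK, \tag{3}
$$

where $B=r^{-1}\sum_i(X_r(S_i)-\tau)_+\le K$. The first term has mean at most $(r-1)/N$ by Lemma 7(c).

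**Step 1: The truncated term.** Let $\theta=\min\{1/(3\tau),\,N/(2Kr)\}$. Given the sequence, the masks are i.i.d. Lemma 8(c) therefore yields

$$
\mathbb E\exp\Big\{\theta\sum_i\big(X_r(S_i)\wedge\tau\big)\Big\}
\le\mathbb E\{1+2\theta\,\overline{\mathbb E}\phi(X_r)\}^K
\le\mathbb E\exp\{2\theta K\,\overline{\mathbb E}\phi(X_r)\}\le1 .
$$

The last step uses $2\theta K\le N/r$, Lemma 7(b) and Jensen's inequality. By Lemma 8(b), the second term of (3) contributes to $\Gamma$ at most

$$
\frac{\delta}{\theta Kr}\le\frac{3\tau\delta}{Kr}+\frac{2\delta}N. \tag{4}
$$

For $r=\tau=1$ we have $\pi_1=0$ and $B=0$, so $\Gamma\le3\delta/K+2\delta/N$. This proves the theorem when $K\ge\delta N$.

From now on assume $K<\delta N$, so that $K\le N$ and $\delta>1/N$. Set $\tau=8\log(eN)$.

**Step 2: A good event that does not depend on $g$.** When $g=f^*$ and $|S|+R\le N$, we have $X_R=-R\pi_R$. Also $\phi(x)=x/2+\log\cosh(x/2)\ge x/2+(|x|-2)_+/2$. Hence, for $g=f^*$,

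$$
\frac{\phi(X_R)}R\ge\frac12\big\{(|\pi_R|-2/R)_+-\pi_R\big\}.
$$

This remains true when $|S|+R>N$, since the left side is then zero and $\pi_R\ge0$. By Lemma 7(b,c) and Markov's inequality, except with probability $e^{-\tau}$,

$$
\overline{\mathbb E}(|\pi_R|-2/R)_+\le\frac{R+2\tau}N. \tag{5}
$$

For $r\le R\le N$, put $b_R=R\tau/(2r^2)$ and

$$
W_R=b_R\wedge\big\{(|\pi_R|-2/R)_++(|\pi_r|-2/r)_+\big\}.
$$

Given the sequence, the $W_R(S_i)$ are i.i.d. in $[0,b_R]$. Since $e^x\le1+2x$ on $[0,1]$, except with probability $e^{-\tau}$,

$$
\sum_iW_R(S_i)\le2K\,\overline{\mathbb E}W_R+\tau b_R. \tag{6}
$$

Let $\Omega$ be the event that (5) and (6) hold for all $r\le R\le N$. Then $\Pr(\Omega^c)\le2Ne^{-\tau}\le N^{-7}$, and on $\Omega$,

$$
\sum_iW_R(S_i)\le\frac{4KR+8K\tau}N+\frac{R\tau^2}{2r^2}. \tag{7}
$$

**Step 3: Large values of $X_r$.** We control these by repeating the comparison at a larger scale, chosen according to their size. Let $a=\max_{i\le K,\,R\le N}X_R(S_i)$ and $a'=a\mathbf 1\{a>\tau\}$. We claim that, on $\Omega$ and for every $g$,

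$$
B\le a'\Big(\frac{10Kr}N+\frac{2\tau}r\Big). \tag{8}
$$

If $a\le\tau$, then $B=0$. Otherwise choose $R=\lceil2ar/\tau\rceil$, so that $r\le R\le3ar/\tau$. If $R>N$, then $B\le K\le KR/N$, which implies (8).

Suppose $R\le N$, and consider a mask with $X_r>\tau$. For this mask (2) is an equality at scale $r$. Applying (2) again at scale $R$ gives

$$
\frac{X_r-\tau}r=U-\pi_r-\frac\tau r\le\frac aR+\pi_R-\pi_r-\frac\tau r\le|\pi_R|+|\pi_r|-\frac\tau{2r}.
$$

Here $\tau/(2r)\ge2/R+2/r$. The left side is also at most $a/r\le b_R$. Thus $B\le\sum_iW_R(S_i)$. Substituting $R\le3ar/\tau$ and $8\le\tau\le a$ into (7) proves (8).

Lemma 7(a) gives $\mathbb Ee^a\le KN\le N^2$, so

$$
\mathbb Ee^{a'/2}\le1+e^{-\tau/2}N^2\le1+N^{-2}.
$$

By Lemma 8(b), $\mathbb E\max_gT^{-1}\sum_ta_t'\le2\delta+2N^{-2}\le4\delta$. The third term of (3) therefore contributes at most

$$
\frac{40\delta r}N+\frac{8\tau\delta}{Kr}+N^{-7}. \tag{9}
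$$

**Step 4: Choice of scale.** Since $\delta\le1$, combining (3), (4) and (9) gives $\Gamma\lesssim r/N+\tau\delta/(Kr)$. Take $r=\lceil\{\delta N\log(eN)/K\}^{1/2}\rceil$. The number inside the ceiling lies in $[1,N]$, and the theorem follows. ∎

### A.4 Proof of Theorem 4

**Parameters.** Let $p=\lfloor\log_2M\rfloor-1$ and $\delta_0=p/T$. Then $\delta_0\asymp\delta$ and $\delta_0\le1/16$. For a universal constant $\kappa_0\le1/54$, fixed in Appendix A.5, put

$$
J=\Big\lceil\sqrt{\delta_0N/K}\Big\rceil,\quad G=\lfloor p/J\rfloor,\quad \bar n=\Big\lceil\tfrac12\lfloor N/J\rfloor\Big\rceil,\quad \varepsilon^2=\frac{\kappa_0\delta_0N}{KJ^2}\le\kappa_0 .
$$

The assumption $K\le N\le T$ gives $J\le p\wedge N$ and $KJ\le2N$. Moreover,

$$
p/2\le GJ\le p,\qquad \bar n\ge\frac N{4J},\qquad \frac{J\varepsilon^2}N=\frac{\kappa_0\delta_0}{KJ}\asymp\psi_K .
$$

Let $I=[G]\times[J]$, and let $q\ge N^2$ be a prime. Let $\mathcal Y$ be the centered ball of radius $1/2$ in $\mathbb R^{q+1}$. Denote an orthonormal basis by $\mathbf e_v$, $v\in\mathbb F_q$, and $\mathbf e_\star$.

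**Tasks.** Under $\mathbb P_w$, first draw a group $\gamma$ uniformly from $[G]$. For each component $c\in[J]$, independently draw:

- a degree $n_c$, uniform on $\{0,\dots,\bar n-1\}$;
- a sign $b_c\in\{-1,1\}$ with mean $w_{\gamma,c}$;
- a polynomial $P_c$ over $\mathbb F_q$ of degree $n_c$, with leading coefficient $b_c$ and uniform lower coefficients.

An example of this task has $c$ and $u\in\mathbb F_q$ uniform and independent, with

$$
x=(\gamma,c,n_c,u),\qquad y=\tfrac14\mathbf e_{P_c(u)}.
$$

The law of the inputs does not depend on $w$.

**Bayes predictors.** Call a prompt with query $(\gamma,c,n_c,u)$ *critical for* $(\gamma,c)$ if its context contains exactly $n_c$ distinct points $u_1,\dots,u_{n_c}$ of component $c$, and $u$ is not among them.

The values of $P_c$ at any $n_c$ or fewer distinct points are uniform and independent of $b_c$. At a noncritical prompt, the label is therefore either determined by the context or conditionally uniform. Then $f_w$ does not depend on $w$, and its loss is $0$ or $(1-1/q)/16$. The inputs determine which case occurs.

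At a critical prompt, $P_c(u)$ equals $b_c\prod_i(u-u_i)$ plus the interpolant of degree less than $n_c$ through the context. It takes one of two distinct values $v_+,v_-$ according to $b_c$. Hence

$$
f_w=\frac{(1+w_{\gamma,c})\mathbf e_{v_+}+(1-w_{\gamma,c})\mathbf e_{v_-}}8,\qquad |y-f_w|^2=\frac{(b_c-w_{\gamma,c})^2}{32}. \tag{10}
$$

Changing $w_{\gamma,c}$ from $\varepsilon$ to $-\varepsilon$ moves $f_w$ by squared distance $\varepsilon^2/8$.

**Frequency of critical prompts.** In a sequence of length $N$, let $N_c\sim\mathrm{Bin}(N,1/J)$ count the examples of component $c$. Call the component *regular* if all $N$ points $u$ in the sequence are distinct and $\lfloor N/J\rfloor\le N_c\le4N/J$.

The points are distinct with probability at least $1/2$, independently of $N_c$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). With Markov's inequality, a component is regular with probability at least $1/8$.

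At most one prefix prompt of a sequence is critical for a given component, and exactly one is if the component is regular. The event $C_{\gamma,c}$ that the test prompt is critical for $(\gamma,c)$ thus satisfies

$$
\frac1{8GN}\le\Pr(C_{\gamma,c})\le\frac1{GN}. \tag{11}
$$

**Proof of (i).** By (10), the causal minimizer estimates the sign of $w_{\gamma,c}$ by a majority vote. Each task independently casts a vote with probability at least $1/(8G)$, and the inputs determine whether it does.

Given $n$ votes, Hoeffding's inequality bounds the error probability, including ties, by $e^{-n\varepsilon^2/2}$. The overall error probability is therefore at most

$$
\exp\Big(-\frac{T\varepsilon^2}{32G}\Big)\le\frac{32G}{T\varepsilon^2}.
$$

By (11),

$$
\mathbb E_w\mathcal E(\hat f)\le GJ\cdot\frac1{GN}\cdot\frac{\varepsilon^2}8\cdot\frac{32G}{T\varepsilon^2}\le\frac{4\delta_0}N .
$$

**Proof of (ii).** Say that the sign $b_{t,c}$ is *exposed* if some visible set of task $t$ contains exactly $n_{t,c}$ distinct points of component $c$. By the description of the losses above, the learner's observations are a function of the inputs, the masks and the exposed signs.

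For any fixed mask, the number of distinct visible points is independent of $n_{t,c}$. A sign is therefore exposed with probability at most $K/\bar n$. The expected number of exposed signs with mean $w_{\gamma,c}$ is at most

$$
\frac{TK}{G\bar n}\le\frac{8KJ^2}{\delta_0N}.
$$

Condition on $C_{\gamma,c}$. The task that generates the evaluation prompt contributes at most one further sign. Flipping $w_{\gamma,c}$ thus changes the joint law of observations and prompt by a Kullback–Leibler divergence of at most

$$
3\varepsilon^2\Big(1+\frac{8KJ^2}{\delta_0N}\Big)\le27\kappa_0\le\frac12 .
$$

Lemma 9 and (11) give

$$
\max_w\mathbb E_w\mathcal E(\tilde f)\ge\frac{\varepsilon^2}{32}\cdot\frac14\cdot\frac J{8N}\asymp\psi_K .
$$

For $\widehat D$, let the evaluation prompt be a random training prompt, drawn with the weights of the objective. Under the uniform schedule it satisfies (11). Its task again contributes at most one sign, so the same argument applies. ∎

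### A.5 Proof of Theorem 5

The condition on $\alpha$ implies $\delta\le1/32$, and $1/(TN)\le\delta/N\le\psi_K$. All the upper bounds follow from Proposition 1 and Theorems 2 and 3. For the lower bounds we keep the notation of Appendix A.4.

**Step 1: The bound $\delta/N$ for every learner.** Let $\mathbb P_w$ be concentrated on one task. In this task $x$ is uniform on $[p]$ and $y=\mathbf e_b/4$, where $b$ is a fresh sign with mean $w_x\in\{\pm\varepsilon\}$. In this step only, take $\varepsilon^2=p/(12TN)$.

Let $C_\iota$ be the event that the query is $\iota$. The data and the test context together contain on average at most $2TN/p$ signs with mean $w_\iota$. The divergence in Lemma 9 is therefore at most $1/2$, and

$$
\max_w\mathbb E_w\mathcal E^\alpha\ge\frac{\varepsilon^2}{32}\Big(\frac14-\alpha\Big)\gtrsim\frac\delta N .
$$

**Step 2: A hard class for the masked objective.** Return to the construction of Appendix A.4 and generate the data from $\mathbb P_0$. The signs are then uniform and independent of the inputs and masks. For a number $\eta\le1/4$ chosen below, let

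$$
\mathcal F=\{f_0\}\cup\{f_w+\eta\mathbf e_\star:w\in\mathcal W\}.
$$

This class has at most $2^p+1\le M$ members, all with values in $\mathcal Y$. Every member other than $f_0=f^*$ has $e_f\ge\eta^2$ at every prompt. It suffices to show that, for some $\eta^2\asymp\psi_K$, the predictor $f_0$ fails to minimize $\widehat L$ with probability bounded away from zero.

Let $A_{t,c}$ be the fraction of masked prompts of task $t$ that are critical for component $c$, averaged over its $K$ masks. It is determined by the inputs and masks, and $\mathbb EA_{t,c}\le1/N$ by (11). By (10),

$$
\min_{w\in\mathcal W}\widehat L(f_w+\eta\mathbf e_\star)-\widehat L(f_0)=\eta^2+\frac{\varepsilon^2\sum_{t,c}A_{t,c}-2\varepsilon\,\Xi}{32T}, \tag{12}
$$

where

$$
\Xi=\sum_{\gamma,c}\Big|\sum_{t:\gamma_t=\gamma}A_{t,c}b_{t,c}\Big| .
$$

**Step 3: Masks hit the thresholds often enough.** Fix a sequence in which component $c$ is regular. If the visible size were uniform on $\{0,\dots,N\}$, the number of visible examples of this component would be uniform on $\{0,\dots,N_c\}$. Since $n_c<N_c$, excluding the size $N$ only increases the chance that this number equals $n_c$. A uniformly scheduled mask thus shows exactly $n_c$ of them with probability at least $1/(N_c+1)\ge J/(5N)$.

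Such a mask has $N_c-n_c\ge N/(2J)$ critical prompts. The masks are independent and $KJ\le2N$, so

$$
\Pr\Big\{A_{t,c}\ge\frac1{2KJ}\Big\}\ge\frac18\Big\{1-\Big(1-\frac J{5N}\Big)^K\Big\}\ge\frac{KJ}{80N}.
$$

Let $H_{\gamma,c}$ count the tasks of group $\gamma$ for which this event occurs. These variables have a common binomial law with mean

$$
h\ge\frac{KJ^2}{80\,\delta_0N}\ge\frac1{80}.
$$

Hölder's inequality gives $\mathbb E\sqrt{H_{\gamma,c}}\ge h^{3/2}/(h^2+h)^{1/2}\ge\sqrt h/9$. Also $\mathbb E(\sum_{\gamma,c}\sqrt{H_{\gamma,c}})^2\le(GJ)^2h$. By the Paley–Zygmund inequality,

$$
\Pr\Big\{\sum_{\gamma,c}\sqrt{H_{\gamma,c}}\ge\frac{GJ\sqrt h}{18}\Big\}\ge\frac1{324}.
$$

**Step 4: Overfitting.** Condition on the inputs and masks, and put

$$
s=\sum_{\gamma,c}\Big(\sum_{t:\gamma_t=\gamma}A_{t,c}^2\Big)^{1/2}\ge\frac1{2KJ}\sum_{\gamma,c}\sqrt{H_{\gamma,c}} .
$$

Khintchine's inequality gives $\mathbb E\,\Xi\ge s/\sqrt3$, and Minkowski's inequality gives $\mathbb E\,\Xi^2\le s^2$. By Paley–Zygmund again, $\Xi\ge s/(2\sqrt3)$ with conditional probability at least $1/12$. Together with Step 3, this gives universal constants $\kappa_1,\kappa_2\in(0,1)$, not depending on $\kappa_0$, such that

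$$
\Pr\Big\{\Xi\ge\kappa_2T\sqrt{\delta_0/(KN)}\Big\}\ge\kappa_1 .
$$

By Markov's inequality, $\sum_{t,c}A_{t,c}\le2TJ/(\kappa_1N)$ except with probability $\kappa_1/2$. With probability at least $\kappa_1/2$, the right side of (12) is therefore at most

$$
\eta^2-\frac1{32}\Big(2\kappa_2\sqrt{\kappa_0}-\frac{2\kappa_0}{\kappa_1}\Big)\frac{\delta_0}{KJ}.
$$

Fix $\kappa_0=\min\{1/54,(\kappa_1\kappa_2/2)^2\}$ and $\eta^2=\kappa_2\sqrt{\kappa_0}\,\delta_0/(64KJ)$. The last display is then negative, so $\hat f\ne f_0$. Consequently

$$
\mathbb E\,\mathcal E^\alpha(\hat f)\ge\frac{\kappa_1}2(1-\alpha)\eta^2\asymp\psi_K .\qquad\blacksquare
$$

### A.6 Proof of Corollary 6

The upper bound in (i) is Theorem 2 with $r=1$, combined with Proposition 1.

For the lower bound, use the tasks of Appendix A.4 with $J=1$, $G=p$, fixed degree $n_1=k$ and $\varepsilon^2=p/(6T)$. A $k$-shot prompt is critical with probability at least $1/2$. On that event, its law does not depend on $w$. The complete training data depend on $w_{\gamma,1}$ only through the signs of the tasks in group $\gamma$, of which there are $T/p$ on average. Lemma 9 gives

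$$
\max_w\mathbb E_w\mathcal E^\alpha\ge\frac{\varepsilon^2}{32}\Big(\frac18-\alpha\Big)\gtrsim\delta .
$$

For (ii), orthogonality of conditional expectations gives $R_j^*-R_{j+1}^*\le L^2/k^2$ for $k\le j\le N-2$. Theorem 2 then gives $\Gamma\le\delta/r+(r-1)L^2/k^2$ for $r\le N-k$. Take $r=\lceil k\sqrt\delta/L\rceil\wedge(N-k)$ and apply Proposition 1. ∎

## Appendix B. Helper Inequalities

**Lemma 8.**

*(a) If $y\in\mathcal Y$ is random with mean $m$, and $v\in\mathcal Y$ is fixed, then $\mathbb E\exp(|y-m|^2-|y-v|^2)\le1$.*

*(b) Suppose that, for each of at most $M$ indices $g$, the variables $\xi_1(g),\dots,\xi_T(g)$ are independent with $\mathbb Ee^{\xi_t(g)}\le e^\beta$. Then $\mathbb E\max_gT^{-1}\sum_t\xi_t(g)\le\delta+\beta$.*

*(c) If $\tau\ge1$ and $0<\theta\le1/(3\tau)$, then $e^{\theta(x\wedge\tau)}\le1+2\theta\phi(x)$ for all real $x$.*

*Proof.* (a) The exponent is $2\langle y-m,v-m\rangle-|v-m|^2$. Its first term is centered and lies in an interval of length $2|v-m|$. Hoeffding's lemma bounds the expectation by $e^{-|v-m|^2/2}$.

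(b) By Jensen's inequality, $\exp\{\mathbb E\max_g\sum_t\xi_t(g)\}\le Me^{T\beta}$.

(c) Let $F(x)=1+2\theta\phi(x)-e^{\theta x}$. Then $F(0)=0$ and $F'(x)=\theta(e^{-\phi(-x)}-e^{\theta x})$. So $F'$ has the sign opposite to that of the convex function $\chi(x)=\theta x+\phi(-x)$.

Now $\chi(0)=0$ and $\chi(\tau)\le1/3+\phi(-1)<0$. Hence $\chi\ge0$ on $(-\infty,0]$ and $\chi\le0$ on $[0,\tau]$, which gives $F\ge0$ on $(-\infty,\tau]$. For $x>\tau$, use that $\phi$ is increasing. ∎

The last lemma is a form of Assouad's argument. Signs with means $\varepsilon$ and $-\varepsilon$ have divergence $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$ for $\varepsilon\le1/2$. If a design whose law is free of $w$ selects $n$ such independent signs, the chain rule bounds the total divergence by $3\varepsilon^2\,\mathbb En$.

**Lemma 9.** *Let $w$ be uniform on $\{-\varepsilon,\varepsilon\}^I$. Let $C_\iota$, $\iota\in I$, be disjoint events determined by the evaluation prompt, with probabilities that do not depend on $w$. Suppose that on $C_\iota$, flipping $w_\iota$ moves $f_w$ by squared distance $\varepsilon^2/8$. Suppose also that, given $C_\iota$, the flip changes the joint law of the learner's observations and the prompt by divergence at most $1/2$. Then every learner satisfies*

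$$
\Pr\{|\tilde f-f_w|^2\ge\varepsilon^2/32\}\ge\frac14\sum_\iota\Pr(C_\iota).
$$

*For an independent test prompt and every $\alpha\in[0,1)$, it follows that*

$$
\max_w\mathbb E_w\mathcal E^\alpha(\tilde f)\ge\frac{\varepsilon^2}{32}\Big\{\frac14\sum_\iota\Pr(C_\iota)-\alpha\Big\}.
$$

*Proof.* Condition on $C_\iota$ and on the other coordinates of $w$. If $|\tilde f-f_w|^2<\varepsilon^2/32$, then choosing the nearer of the two candidate predictions recovers $w_\iota$. By Pinsker's inequality, the two laws are within total variation $1/2$. Every test therefore errs with probability at least $1/4$. Summing over $\iota$ proves the first claim.

The second claim follows from $\mathcal E^\alpha(f)\ge b\,(\Pr\{e_f\ge b\}-\alpha)$, which holds for every $b\ge0$. ∎

## References

Brown, T., et al. (2020). Language models are few-shot learners. *NeurIPS*.

Chen, F., Huang, A., Golowich, N., Malladi, S., Block, A., Ash, J. T., Krishnamurthy, A., and Foster, D. J. (2025). The coverage principle: How pre-training enables post-training. arXiv:2510.15020.

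Chen, S., Cong, K., and Li, J. (2025). Optimal inference schedules for masked diffusion models. arXiv:2511.04647.

Foster, D. J., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.

Kaas, R., and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34.

Lavenant, H., and Zanella, G. (2025). Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv preprint.

Li, Y., Ildiz, M. E., Papailiopoulos, D., and Oymak, S. (2023). Transformers as algorithms: Generalization and stability in in-context learning. *ICML*.

Li, Y., Kirchmeyer, A., Mehta, A., Qin, Y., Dadachev, B., Papineni, K., Kumar, S., and Risteski, A. (2024). Promises and pitfalls of generative masked language modeling. arXiv:2407.21046.

Liu, C., Xie, C., Tan, F., Zeng, Y., and Zhu, L. (2026). A unified framework for in-context learning with causal and masked language models. arXiv:2607.04081.

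Lotfi, S., Kuang, Y., Amos, B., Goldblum, M., Finzi, M., and Wilson, A. G. (2024). Unlocking tokens as data points for generalization bounds on larger language models. arXiv:2407.18158.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19.

Nie, S., et al. (2025). Scaling up masked diffusion models on text. *ICLR*.

Prabhudesai, M., et al. (2025). Diffusion beats autoregressive in data-constrained settings. arXiv:2507.15857.

Raghavendra, P., and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Samuel, D. (2024). BERTs are generative in-context learners. *NeurIPS*.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22.

Sheriff, F. (2026). End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444.

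Uria, B., Murray, I., and Larochelle, H. (2014). A deep and tractable density estimator. *ICML*.

Wakayama, T., and Suzuki, T. (2025). In-context learning is provably Bayesian inference. arXiv:2510.10981.

Wu, J., and Cai, C. (2026). Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544.

Xie, S. M., Raghunathan, A., Liang, P., and Ma, T. (2022). An explanation of in-context learning as implicit Bayesian inference. *ICLR*.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34.
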